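# The Minimax Rate of Deep Generative Models Depends on the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep generative models can escape the curse of dimensionality when the generator is a composition of simple maps, but the optimal rate has been unknown. If every unit is a $\beta$-smooth function of $t$ inputs, the known bounds on the minimax Wasserstein risk are $n^{-\beta/(2\beta+t)}$ from above and $n^{-\beta/(2\beta+t-2)}$ from below. This paper shows that neither is correct in general. If the narrowest layer has width $d\ge\max(t,3)$, the rate $n^{-\beta/(2\beta+t-2t/d)}$ is attainable. It is optimal up to constants when $d=t$, and when $d>\beta t+1$ and enough hidden layers are wide. When the latent layer is the narrowest, the same rate holds in the quadratic Wasserstein distance, with no assumption on the reach of the support or on a density. The proof applies Wasserstein convergence to a hidden embedding after conditioning on a selected critic.

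## 1 Introduction

A generative model represents a distribution as the law of $g(U)$, where $U$ is a uniform latent vector. A standard model of depth takes $g$ to be a composition of layers whose units are $\beta$-smooth functions of at most $t$ coordinates. In regression, this class has minimax rate $n^{-\beta/(2\beta+t)}$ whatever the widths (Schmidt-Hieber, 2020).

The corresponding question for distribution estimation has remained open. Lee, Kwon and Chae (2025) proved that a GAN attains the regression rate in $W_1$, up to logarithms, while their lower bound is $n^{-\beta/(2\beta+t-2)}$. For bivariate Lipschitz units, this is a gap between $n^{-1/4}$ and $n^{-1/2}$. Neither exponent involves the widths.

A different viewpoint comes from Yu et al. (2026), who study generalization of a fixed predictor. They cut the network at a layer and bound the Wasserstein error of the empirical embedding distribution by its dimension. They then carry this error to the output through the Lipschitz tail, and choose the best layer. Applied directly to a generator, the argument gives $n^{-1/d}$, where $d$ is the smallest width.

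Here the argument is applied instead to the *conditional mean* of the empirical embedding distribution, given the critic that an adversarial estimator selects. It follows that one of $M$ candidate distributions can be chosen with excess error

$$
\min_k\ C\,L_k\,\frac{(\log M)^{1/2-1/d_k}}{\sqrt n},
$$

where $d_k$ is the width of layer $k$ and $L_k$ is the Lipschitz constant of its tail. A matching construction shows that the dependence on the embedding dimension is real.

The paper makes three contributions:

1. It proves this selection bound in $W_1$ at every layer, and in $W_p$ at the latent layer for all $p<2d_0/(d_0-2)$.
2. It determines the minimax rate of compositional generators, without logarithmic factors, for $d=t$ and for $d>\beta t+1$. In the second case the rate lies strictly between the earlier bounds. For $t<d\le\beta t+1$ only the upper bound is improved.
3. It shows that some restriction on $p$ is necessary, even for very smooth generators.

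## 2 Related Works

**Compositional generators.** Chae et al. (2023) analyzed likelihood methods for this class. Lee, Kwon and Chae (2025) obtained the two bounds above, and conjectured that the lower one is sharp at least in special cases. To my knowledge, these are the best bounds stated for the class.

**A single smooth generator.** Schreuder et al. (2021) obtained $n^{-1/d}$ for Lipschitz generators. The closest upper bound to the present one is due to Stéphanovitch et al. (2024). For one $\beta$-smooth map of $d$ variables, they reach $n^{-\beta/(2\beta+d-2)}$ in $W_1$ up to logarithms. They also combine a low-dimensional cover with a bound on the number of critics, and the case $p=1$ of Theorem 4.1 is close to their argument. For $p>1$, optimal rates of this form are known for densities bounded below on a cube (Niles-Weed and Berthet, 2022) or on a manifold of positive reach (Divol, 2022). The law of $g(U)$ need not be of either kind.

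**Selection and information.** The estimator is a transport version of the minimum distance estimator of Yatracos (1985). The mutual information step comes from Xu and Raginsky (2017) and Bu et al. (2020), and Asadi et al. (2018) combined such bounds with chaining. The lower bound interleaves binary digits, as in Kolmogorov–Arnold representations (Schmidt-Hieber, 2021). Smooth maps that take many values on their critical set go back to Whitney (1935).

## 3 Preliminaries

### 3.1 Wasserstein distance and critics

Let $\mathcal X\subset\mathbb R^D$ be compact. Write $Qf=\int f\,dQ$, and let $\lambda$ be the uniform law on a unit cube.

**Definition 3.1 (Wasserstein distance).** For $p\ge1$, $W_p^p(P,Q)$ is the minimum of $\mathbb E|X-Y|^p$ over couplings $X\sim P$, $Y\sim Q$.

**Definition 3.2 (Critic).** A critic is a continuous function $f:\mathcal X\to\mathbb R$. Its transform is $f^c(y)=\min_{x\in\mathcal X}\{|x-y|^p-f(x)\}$.

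**Remark.** By Kantorovich duality (Villani, 2009, Theorem 5.10), $W_p^p(P,Q)$ is the maximum of $P\varphi+Q\varphi'$ over continuous potentials with $\varphi(x)+\varphi'(y)\le|x-y|^p$. In particular,

$$
Pf+Qf^c\le W_p^p(P,Q). \tag{1}
$$

### 3.2 Generators and embeddings

**Definition 3.3 (Compositional generators).** Fix widths $d_0,\dots,d_q$ and parameters $t,\beta,K$. The class $\mathcal G$ consists of the maps $g=g_q\circ\dots\circ g_1$ with $g_k:[0,1]^{d_{k-1}}\to[0,1]^{d_k}$. Each coordinate of $g_k$ depends on at most $t$ inputs and has $C^\beta$ norm at most $K$. This norm controls the derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder constant of order $\beta-\lceil\beta\rceil+1$ of the highest ones.

**Definition 3.4 (Embedding and tail).** For $U\sim\lambda$ on $[0,1]^{d_0}$, the embedding at layer $k$ is $g_k\circ\dots\circ g_1(U)$. The tail is $g_q\circ\dots\circ g_{k+1}$.

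**Definition 3.5 (Minimax risk).** With the infimum taken over estimators based on $n$ independent samples from $g_\#\lambda$,

$$
\mathcal R_{n,p}=\inf_{\hat P}\ \sup_{g\in\mathcal G}\ \mathbb E\,W_p(\hat P,g_\#\lambda).
$$

### 3.3 Standing assumptions

**Assumption 3.6 (Parameters).** Throughout, $\beta\ge1$, $t\ge2$, and $d:=\min_kd_k\ge\max(t,3)$.

**Assumption 3.7 (Room to compute; lower bound only).** Some $d+1$ consecutive hidden layers have width at least $d+t$.

Constants $c,C>0$ may depend on the fixed parameters, but never on $n$ or $M$.

## 4 Main Theoretical Results

### 4.1 Dimension-dependent selection bound

Let $Q_1,\dots,Q_M$ be fixed distributions on $\mathcal X$, with $M\ge2$. For each $a\le b$, choose optimal potentials $(\varphi_{ab},\varphi'_{ab})$ for $(Q_a,Q_b)$ and set

$$
f_{ab}(x)=\min_{y\in\mathcal X}\{|x-y|^p-2^{1-p}\varphi_{ab}(y)\},\qquad \mathcal F=\{\pm f_{ab}:a\le b\}.
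$$

Given observations $X_1,\dots,X_n\in\mathcal X$ with empirical measure $P_n$, let $\hat Q$ be a candidate that minimizes

$$
\Delta(Q)=\max_{f\in\mathcal F}\{P_nf+Qf^c\}.
$$

**Theorem 4.1 (Selection bound).** Let $\mu$ be a law on $[0,1]^d$ with $d\ge3$. Let $T:[0,1]^d\to\mathcal X$ be $L$-Lipschitz, and put $P=T_\#\mu$. Suppose that $Z_1,\dots,Z_n$ are independent with law $\mu$, and that

$$
\frac1n\sum_i\mathbb E|X_i-T(Z_i)|^p\le\sigma^p .
$$

Assume either that $p=1$, or that $\mu=\lambda$ and $1\le p<2d/(d-2)$. Then

$$
\big(\mathbb E\,W_p^p(\hat Q,P)\big)^{1/p}\le3\min_aW_p(Q_a,P)+2\sigma+C_{d,p}\,L\,\frac{(\log M)^{1/2-1/d}}{\sqrt n}.
$$

**Remarks.**

- **Gain from dimension.** A union bound over critics gives $\sqrt{\log M/n}$ in $W_1$. The embedding saves a factor $(\log M)^{1/d}$, which is a power of $n$ in nonparametric problems.
- **Choice of layer.** The estimator does not use $\mu$, $T$, $d$ or $L$. In $W_1$, it therefore attains the best bound over all layers of the true generator.
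- **Noise.** The perturbations $X_i-T(Z_i)$ may depend on the whole sample.

### 4.2 Minimax rate

**Theorem 4.2 (Rate for deep generators).** Let

$$
\varepsilon_n=n^{-\beta/(2\beta+t-2t/d)}.
$$

(a) We have $\mathcal R_{n,1}\le C\varepsilon_n$. If $d_0=d$, then $\mathcal R_{n,p}\le C\varepsilon_n$ for every $1\le p<2d/(d-2)$, and in particular for $p=2$.

(b) Suppose that $d=t$, or that $d>\beta t+1$ and Assumption 3.7 holds. If $K\ge K_0(d,t,\beta)$, then $\mathcal R_{n,p}\ge c\,\varepsilon_n$ for all $p\ge1$ and all large $n$.

**Remarks.**

- **Two dimensions.** The number of inputs $t$ determines how many candidates are needed. The embedding dimension $d$ determines the cost of choosing among them.
- **The earlier bounds are the extremes.** At $d=t$, the exponent equals that of the earlier lower bound. As $d\to\infty$, it tends to that of the earlier upper bound.
- **Unequal layers.** If layer $k$ has its own parameters $t_k$ and $\beta_k\ge1$, the proof of (a) applies with the pair that maximizes $t_k/\beta_k$.

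### 4.3 Higher-order distances

**Proposition 4.3.** Let $q=1$, $d_0=t=d$ and $d_1=d+1$. For all $\beta,p\ge1$, all $K\ge K_0(d,\beta)$ and all large $n$,

$$
\mathcal R_{n,p}\ge c\,n^{-3/d-1/p}.
$$

**Remark.** If $d>6$ and $p>2d/(d-6)$, this is polynomially larger than $\varepsilon_n$ once $\beta$ is large. Hence $p=2$ is the largest order for which Theorem 4.2(a) holds for all $d$ and $\beta$.

## 5 Examples

The table lists exponents $a$ in rates $n^{-a}$ for $W_1$, under the conditions of Theorem 4.2(b).

| $(\beta,t,d)$ | Empirical measure | Earlier upper bound | Minimax rate | Earlier lower bound |
|---|---|---|---|---|
| $(1,2,4)$ | $1/4$ | $1/4$ | $\mathbf{1/3}$ | $1/2$ |
| $(2,2,8)$ | $1/8$ | $1/3$ | $\mathbf{4/11}$ | $1/2$ |
| $(2,4,16)$ | $1/16$ | $1/4$ | $\mathbf{4/15}$ | $1/3$ |

## 6 Discussion and Conclusion

Alternating perturbations on nearby thin regions are cheap to undo by transport. A hard family of distributions must therefore spread its degrees of freedom over regions that are as wide as possible. A $d$-dimensional embedding has room for $m$ regions of diameter $m^{-1/d}$. Depth lets a single $t$-variate unit control all of them separately.

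**Limitations.** The exact rate is not determined for $t<d\le\beta t+1$, or for $d>t$ when Assumption 3.7 fails. For $p>1$, the upper bound requires $d_0=d$ and $p<2d/(d-2)$. The estimator searches a net of generators and is not computationally efficient.

**Conclusion.** The widths of a compositional model do not affect the exponent in regression. In distribution estimation the smallest width does, through the term $2t/d$.

## Appendix A: Proofs of the Theoretical Results

**Roadmap.** Section A.1 lists standard tools. Section A.2 proves convergence of the conditioned embedding, and Section A.3 carries it through the tail to obtain both upper bounds. Sections A.4 and A.5 prove the lower bounds.

### A.1 Standard tools

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$.

**(T1) Dyadic bound** (Weed and Bach, 2019, Proposition 1). For laws $\nu,\mu$ on the cube,

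$$
W_1(\nu,\mu)\le C\sum_{j\ge1}2^{-j}\sum_{A\in\mathcal D_j}|\nu(A)-\mu(A)|.
$$

**(T2) Transport and entropy.** If $\lambda_A$ is uniform on a cube of side $r$, then $W_2^2(\nu,\lambda_A)\le2r^2\,\mathrm{KL}(\nu\|\lambda_A)$. This follows from the Gaussian inequality of Talagrand (1996), since $\lambda_A$ is an $r$-Lipschitz image of the standard Gaussian law.

**(T3) Flux bound** (Peyre, 2018; Ledoux, 2017). Let $\rho$ be a bounded probability density on the cube. Let $V$ be a bounded vector field supported in the cube, whose distributional divergence on $\mathbb R^d$ is $(\rho-1)\mathbf 1_{[0,1]^d}$. Then $W_p(\rho\lambda,\lambda)\le p\|V\|_p$ for $p>1$.

Indeed, $\rho_s=1-s+s\rho$ solves the continuity equation with velocity $-V/\rho_s$. Its $W_p$ speed is therefore at most $(1-s)^{1/p-1}\|V\|_p$ (Ambrosio et al., 2008, Theorem 8.3.1). Integrating over $s$ gives the bound.

**(T4) Entropy** (Kolmogorov and Tikhomirov, 1959). A bounded subset of $C^\beta([0,1]^t)$ has a sup-norm $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-t/\beta}$.

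**(T5) Testing** (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). For $m\ge8$, the cube $\{0,1\}^m$ contains $0$ and at least $2^{m/8}$ other words, all at mutual Hamming distance at least $m/8$.

Also, suppose that $P_0,\dots,P_M$, with $M\ge2$, are $2s$-separated in a metric and satisfy $n\,\mathrm{KL}(P_a\|P_0)\le(\log M)/10$. Then every estimator has worst-case expected error at least $cs$.

### A.2 Convergence of the conditioned embedding

**Lemma A.1.** Let $Z_1,\dots,Z_n$ be independent with law $\mu$ on $[0,1]^d$, where $d\ge3$, and let $\mu_n$ be their empirical measure. Let $J$ be any random variable with at most $e^m$ values, where $m\ge1$. Put $\nu=\mathbb E[\mu_n\mid J]$ and $\theta=1/2-1/d$. Under either condition on $(p,\mu)$ in Theorem 4.1,

$$
\big(\mathbb E\,W_p^p(\nu,\mu)\big)^{1/p}\le C_{d,p}\,m^\theta n^{-1/2}.
$$

*Proof.* **Step 1: Information.** The measure $\nu$ is the average of the conditional laws of the $Z_i$. Convexity of relative entropy, followed by independence of the $Z_i$, gives

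$$
\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\frac1n\sum_iI(Z_i;J)\le\frac{I(Z_1,\dots,Z_n;J)}n\le\frac mn. \tag{2}
$$

**Step 2: The case $p=1$.** By Jensen's inequality and Cauchy–Schwarz,

$$
\mathbb E\sum_{A\in\mathcal D_j}|\nu(A)-\mu(A)|\le\sum_{A\in\mathcal D_j}\sqrt{\mu(A)/n}\le\sqrt{2^{jd}/n}.
$$

By Pinsker's inequality and (2), the left side is also at most $\sqrt{2m/n}$. Hence (T1) gives

$$
\mathbb E\,W_1(\nu,\mu)\le\frac C{\sqrt n}\sum_{j\ge1}2^{-j}\min(2^{jd},m)^{1/2}\le Cm^\theta n^{-1/2}.
$$

The last sum is geometric on both sides of $2^{jd}=m$, because $d\ge3$.

**Step 3: A multiscale bound for $\mu=\lambda$.** By monotonicity in $p$, we may assume $2\le p<2d/(d-2)$. Then $1/p>\theta$. Let $\rho_j$ equal $\nu(A)/\lambda(A)$ on each $A\in\mathcal D_j$, and let $\ell$ be the largest integer with $2^{\ell d}\le n$.

On a cube of $\mathcal D_{j-1}$, the function $\rho_j-\rho_{j-1}$ has mean zero and is constant on each child. It is thus a combination of differences $\mathbf 1_A-\mathbf 1_{A'}$ over children that share a face. The coefficients are bounded by $C$ times its maximum modulus on that cube.

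Each such difference is the divergence of a field on $A\cup A'$ that is normal to the common face and has a tent profile of height $2^{-j}$. So $\rho_j-\rho_{j-1}$ is the divergence of a field whose $L^p$ norm is at most

$$
C2^{-j}\|\rho_j-\rho_{j-1}\|_p\le2C2^{-j}\|\rho_j-1\|_p.
$$

Summing these fields and applying (T3),

$$
W_p(\rho_\ell\lambda,\lambda)\le C\sum_{j=1}^\ell2^{-j}\|\rho_j-1\|_p. \tag{3}
$$

Next, couple $\nu$ with $\rho_\ell\lambda$ inside each cube of $\mathcal D_\ell$. Write $\nu_A$ for $\nu$ conditioned on $A$. By (T2) and the chain rule for relative entropy,

$$
W_p^p(\nu,\rho_\ell\lambda)\le C2^{-\ell(p-2)}\sum_{A\in\mathcal D_\ell}\nu(A)W_2^2(\nu_A,\lambda_A)\le C2^{-\ell p}\,\mathrm{KL}(\nu\|\lambda).
$$

The left side is also at most $C2^{-\ell p}$. Using (2) and $1/p>\theta$,

$$
\big(\mathbb E\,W_p^p(\nu,\rho_\ell\lambda)\big)^{1/p}\le Cn^{-1/d}\min(1,m/n)^{1/p}\le Cm^\theta n^{-1/2}. \tag{4}
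$$

**Step 4: Moments at one scale.** Fix $j\le\ell$ and put $s=(2^{jd}/n)^{1/2}\le1$. Let $Y=|\rho_j(x)-1|$, where $x$ is an independent uniform point.

The number of samples in a cube of $\mathcal D_j$ is binomial with mean $s^{-2}\ge1$. By Rosenthal's inequality, its absolute central moment of order $\kappa\ge2$ is at most $C_\kappa s^{-\kappa}$. Conditional Jensen then gives

$$
\mathbb EY^\kappa\le C_\kappa s^\kappa. \tag{5}
$$

We also have $\int\rho_j\log\rho_j\,d\lambda\le\mathrm{KL}(\nu\|\lambda)$ and $y\log y-y+1\ge(y-1)^2/(2\max(y,1))$. Therefore (2) yields

$$
\mathbb E\frac{Y^2}{1+Y}\le\frac{2m}n=2\tau s^2,\qquad\text{where }\tau=m2^{-jd}.
$$

Suppose that $\tau\le1$. For $\Lambda\ge1$ and $\kappa>p$, splitting at $Y=\Lambda s$ gives

$$
\mathbb EY^p\le(\Lambda s)^{p-2}\cdot2\Lambda\cdot2\tau s^2+(\Lambda s)^{p-\kappa}C_\kappa s^\kappa .
$$

Taking $\Lambda=\tau^{-1/(\kappa-1)}$, we obtain

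$$
(\mathbb EY^p)^{1/p}\le Cs\,\tau^\alpha,\qquad\alpha=\frac{\kappa-p}{p(\kappa-1)}. \tag{6}
$$

Since $1/p>\theta$, we can fix $\kappa$ so large that $\alpha>\theta$.

**Step 5: Summation.** Note that $2^{-j}s=m^\theta n^{-1/2}\tau^{-\theta}$. Apply Minkowski's inequality to (3), using (5) when $\tau>1$ and (6) when $\tau\le1$. The $j$th term is at most

$$
Cm^\theta n^{-1/2}\min(\tau^{-\theta},\tau^{\alpha-\theta}).
$$

As $\tau$ runs through a geometric sequence, these terms sum to at most $Cm^\theta n^{-1/2}$. Adding (4) completes the proof. ∎

### A.3 Upper bounds

*Proof of Theorem 4.1.* **Step 1: The critics separate the candidates.** By construction, $f_{ab}^c\ge2^{1-p}\varphi_{ab}$. Since $|x-y|^p+|x-y'|^p\ge2^{1-p}|y-y'|^p$, we also have

$$
(-f_{ab})^c(y')\ge2^{1-p}\min_y\{|y-y'|^p-\varphi_{ab}(y)\}\ge2^{1-p}\varphi'_{ab}(y').
$$

Use $f_{ab}$ in $\Delta(Q_a)$ and $-f_{ab}$ in $\Delta(Q_b)$. The empirical terms cancel, leaving

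$$
\Delta(Q_a)+\Delta(Q_b)\ge2^{1-p}W_p^p(Q_a,Q_b).
$$

Let $Q$ be a candidate nearest to $P$. Since $\Delta(\hat Q)\le\Delta(Q)$,

$$
W_p^p(\hat Q,Q)\le2^p\Delta(Q). \tag{7}
$$

**Step 2: Condition on the selected critic.** Let $J$ index the first critic $f_J\in\mathcal F$ that attains $\Delta(Q)$. It takes at most $M^3$ values. Put $\bar P=\mathbb E[P_n\mid J]$. By (1),

$$
\mathbb E\,\Delta(Q)=\mathbb E[\bar Pf_J+Qf_J^c]\le\mathbb E\,W_p^p(\bar P,Q). \tag{8}
$$

**Step 3: Pass through the tail.** Let $\nu=\mathbb E[\mu_n\mid J]$. The conditional mean of $n^{-1}\sum_i\delta_{(X_i,T(Z_i))}$ couples $\bar P$ with $T_\#\nu$. Hence $\mathbb E\,W_p^p(\bar P,T_\#\nu)\le\sigma^p$. Moreover, $W_p(T_\#\nu,P)\le L\,W_p(\nu,\mu)$. Lemma A.1 with $m=3\log M$ now gives

$$
\big(\mathbb E\,W_p^p(\bar P,Q)\big)^{1/p}\le\sigma+CL(\log M)^\theta n^{-1/2}+W_p(P,Q).
$$

Combining this with (7), (8) and the triangle inequality proves the theorem. ∎

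*Proof of Theorem 4.2(a).* Since $\beta\ge1$, all layers and tails are $C$-Lipschitz. Apply (T4) to each unit and each choice of its inputs. This gives a sup-norm $\varepsilon$-net of $\mathcal G$ with $\log M\le C\varepsilon^{-t/\beta}$.

Take the laws generated by this net as candidates. One of them is within $\varepsilon$ of $g_\#\lambda$ in every $W_p$. For $p=1$, apply Theorem 4.1 with $\sigma=0$ at a layer of width $d$. For $p>1$, apply it at the latent layer. In both cases,

$$
\mathcal R_{n,p}\le3\varepsilon+C\varepsilon^{-(t/\beta)(1/2-1/d)}n^{-1/2}.
$$

At $\varepsilon=\varepsilon_n$, both terms are of order $\varepsilon_n$. ∎

### A.4 Proof of Theorem 4.2(b)

**Motivation.** The early layers give each of about $r^{-d}$ latent cubes its own address in $[0,1]^t$. One unit stores a bit at each address, and the last layer moves mass according to that bit. Between cubes the address changes quickly. Mass is therefore moved only along a coordinate in which the address always changes slowly.

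It suffices to treat $p=1$. First suppose that $d>\beta t+1$. Let $N$ be a large multiple of $t$, and put

$$
r=2^{-N},\qquad H=Nd/t,\qquad h=2^{-H},\qquad\varepsilon=c_0h^\beta,
$$

where $c_0$ is a small constant. Note that $\varepsilon/r\le c_0$. Write $u=(v,w)\in[0,1]\times[0,1]^{d-1}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, with $\psi(1/2)=1$.

**Step 1: Smooth digits.** Choose $\eta>0$ with $\beta(1+\eta)<(d-1)/t$. Put $\gamma_j=\gamma2^{-j(1+\eta)}$, where $\gamma$ is so small that $\sum_{j\ge1}2^{j+1}\gamma_j\le1/8$.

Let $b_j$ be the $j$th binary digit function, extended periodically and mollified at radius $\gamma_j$. Then $0\le b_j\le1$ and $\|b_j\|_{C^\beta}\le C\gamma_j^{-\beta}$. The functions $b_1,\dots,b_N$ equal the true digits outside

$$
S=\bigcup_{j\le N}\{x\in[0,1]:\operatorname{dist}(x,2^{-j}\mathbb Z)\le\gamma_j\},
$$

and $S$ has measure at most $1/8$.

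Call a dyadic interval of length $r$ *good* if its middle half misses $S$. The set $S$ is a union of intervals around multiples of $r$. It therefore covers at least a quarter of every interval that is not good, so at least half of the intervals are good.

Let $\mathcal C$ be the set of cubes $A=I_0\times\dots\times I_{d-1}\in\mathcal D_N$ with $I_0\subset[1/4,3/4]$ and $I_1,\dots,I_{d-1}$ good. Then $|\mathcal C|\ge(2r)^{-d}$. Let $B_A$ be the product of $I_0$ with the middle halves of the other intervals. On $A$, use the rescaled coordinates $\xi_0,\dots,\xi_{d-1}\in[0,1]$.

**Step 2: Addresses.** A *slot* is a pair $(a,s)$ with $1\le a\le t$. Its position $s$ ranges over $1,\dots,H-N$ if $a=1$, and over $1,\dots,H$ otherwise. There are $tH-N=(d-1)N$ slots.

List the slots by increasing $s$. List the pairs $(i,j)$, with $1\le i\le d-1$ and $1\le j\le N$, by increasing $j$. Match the two lists in order. At most $t$ slots share a position, so the slot $(a_{ij},s_{ij})$ of $(i,j)$ satisfies $s_{ij}\ge(j-1)(d-1)/t$. Define

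$$
z(v,w)=\frac hr\,v\,e_1+\sum_{i,j}2^{-s_{ij}}\,b_j(w_i)\,e_{a_{ij}}\in[0,1]^t.
$$

Each coordinate of $z$ is a sum of $d$ univariate functions with values in $[0,1]$. By the choice of $\eta$, their $C^\beta$ norms are bounded, uniformly in $N$, by

$$
C+C\sum_{j\ge1}2^{-(j-1)(d-1)/t}\,2^{j\beta(1+\eta)}<\infty.
$$

On $B_A$ we have $z=z_A+h\xi_0e_1$ for a point $z_A\in h\mathbb Z^t$. The binary digits of $z_A$ are a fixed rearrangement of those of the lower corner of $A$. The points $z_A$ are therefore distinct.

**Step 3: Generators.** Put $\Psi(y)=\psi(y_1)\prod_{a=2}^t\psi(y_a+1/2)$. For $\omega\in\{0,1\}^{\mathcal C}$, define

$$
\Omega_\omega(z)=\sum_{A\in\mathcal C}\omega_A\Psi\Big(\frac{z-z_A}h\Big),\qquad
g_\omega(v,w)=\big(v+\varepsilon v(1-v)\,\Omega_\omega(z(v,w)),\ w\big).
$$

The summands have disjoint supports. Hence $\varepsilon\Omega_\omega$ takes values in $[0,1]$ and has bounded $C^\beta$ norm. On $B_A$ we have $\Omega_\omega(z)=\omega_A\psi(\xi_0)$.

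To realize $g_\omega$ in $\mathcal G$, use the layers from Assumption 3.7 and copy $u$ through all of them.

- The first $d$ of these layers maintain $t$ running averages of the univariate terms of $z$. Each layer adds one term to each average, using bivariate units, and the result is $z/d$.
- The next layer computes $y=\varepsilon\Omega_\omega(z)$ with one $t$-variate unit.
- The layer after that outputs $(v+v(1-v)y,\ w)$.

Every other layer copies the first $d$ coordinates, and unused units output zero. All units have range in $[0,1]$ and norm at most $K_0(d,t,\beta)$. We may thus work with the laws $P_\omega=(g_\omega)_\#\lambda$ on $[0,1]^d$.

**Step 4: Information.** At every point, including those outside the boxes $B_A$, we have $\partial_vz=(h/r)e_1$ and $|\nabla\Omega_\omega|\le C/h$. The $v$-derivative of the first coordinate of $g_\omega$ is therefore $1+O(\varepsilon/r)$.

For small $c_0$, this coordinate is an increasing bijection of $[0,1]$ for each $w$. Since $g_\omega$ fixes $w$, the law $P_\omega$ has density $1+O(\varepsilon/r)$ on the cube. Bounding relative entropy by the $\chi^2$ divergence,

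$$
\mathrm{KL}(P_\omega\|P_0)\le C\varepsilon^2/r^2. \tag{9}
$$

**Step 5: Separation.** Fix a Lipschitz function $\phi$ on $[0,1]$ that vanishes at both ends and has slope $1$ on $[1/4,3/4]$. Define

$$
F_A=r\,\phi(\xi_0)\prod_{i\ge1}\psi(\xi_i)\ \text{ on }A,\qquad F_A=0\ \text{ elsewhere}.
$$

The bijection $g_\omega$ maps $B_A$ onto itself. Within $B_A$, it preserves the part where $\xi_0\in[1/4,3/4]$ and fixes the rest pointwise. Consequently,

$$
P_\omega F_A-P_0F_A=\omega_A\,\varepsilon\int_Av(1-v)\prod_{i\ge0}\psi(\xi_i)\,du,
$$

and the integral is at least $cr^d$. The function $\sum_A(\omega_A-\omega'_A)F_A$ is $C$-Lipschitz, so

$$
W_1(P_\omega,P_{\omega'})\ge c\,\varepsilon r^d\sum_A|\omega_A-\omega'_A|. \tag{10}
$$

**Step 6: Testing.** Take the words from (T5). By (10), their laws are $c\varepsilon$-separated, and the logarithm of their number is at least $cr^{-d}$.

Let $N$ be the least multiple of $t$ with $r^{2\beta d/t+d-2}\le1/n$. By (9), $n\,\mathrm{KL}(P_\omega\|P_0)\le Cc_0^2r^{-d}$. For small $c_0$, (T5) applies and gives

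$$
\mathcal R_{n,1}\ge c\,r^{\beta d/t}\ge c\,n^{-\beta/(2\beta+t-2t/d)}.
$$

**The case $d=t$.** No addresses are needed. Take $h=r$ and $z(u)=u$, and call every interval good. Let $\Omega_\omega=\omega_A\prod_{i\ge0}\psi(\xi_i)$ on each $A\in\mathcal C$, and $\Omega_\omega=0$ elsewhere. Then $g_\omega$ is a single admissible layer. Steps 4–6 are unchanged, except that the factors $\psi(\xi_i)$ with $i\ge1$ are squared in the integral of Step 5. ∎

### A.5 Proof of Proposition 4.3

**Step 1: Nearly singular maps.** For $a,s\ge0$, let $R(s,a)\ge0$ solve $R^3+aR=s$. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For small $a$, the function

$$
V_a(s)=s^{d/3}+\chi(s)\big(R(s,a)^d-s^{d/3}\big)
$$

has positive derivative on $(0,\infty)$. Define $G_a(u)=V_a^{-1}(|u|^d)\,u/|u|$ on $\mathbb R^d$.

This map equals $(|u|^2+a)u$ for $|u|\le1/2$, and $|u|^2u$ for $|u|\ge2$. On bounded sets, each of its derivatives is bounded uniformly in small $a$. The volume of $\{|G_a|\le s\}$ is proportional to $V_a(s)$.

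Put $\zeta(u)=\chi(|u|/2)$ and $\tilde G_a=(\zeta G_a,\,1-\zeta)\in\mathbb R^{d+1}$. For $|u|\ge2$, this map does not depend on $a$ and has norm at least $1/2$. For $|u|\ge4$, it equals $e_{d+1}$.

**Step 2: Two generators.** Place $2^{d-1}$ rescaled copies of $\tilde G_a$, restricted to $|u|\le5$, on fixed disjoint congruent balls in the latent cube. Extend by $e_{d+1}$.

For $g^+$, use the parameter $a=(1+j)\delta^2$ on $\binom dj$ of the balls, for each even $j\in\{0,\dots,d\}$. For $g^-$, do the same with odd $j$. A fixed similarity of the output puts both maps in $\mathcal G$ and changes $W_p$ only by a constant factor. Let $P^\pm$ be the laws before this similarity.

**Step 3: Total variation.** We have $R(s,a\delta^2)=\delta R(s/\delta^3,a)$. Hence $P^+-P^-$ is a rotation-invariant signed measure on $\mathbb R^d\times\{0\}$. Its radial distribution function is a constant multiple of $\delta^d\chi(s)E(s/\delta^3)$, where

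$$
E(y)=\sum_{j=0}^d(-1)^j\binom djR(y,1+j)^d.
$$

Now $R(y,a)^d=y^{d/3}R(1,ay^{-2/3})^d$, and $R(1,\cdot)$ extends analytically near $0$. The alternating sum cancels all powers of $a$ below the $d$th. As $y\to\infty$, it follows that $E(y)=O(y^{-d/3})$ and $E'(y)=O(y^{-d/3-1})$. Thus $E$ has bounded variation, and $\mathrm{TV}(P^+,P^-)\le C\delta^d$.

**Step 4: Distance.** As $y\to0$,

$$
\frac{E(y)}{y^d}\to\sum_{j=0}^d(-1)^j\binom dj(1+j)^{-d}.
$$

The limit is nonzero, because the $d$th derivative of $a\mapsto a^{-d}$ has constant sign. For $s<1/2$, the distribution functions of $|X|$ under $P^\pm$ therefore have the form $\delta^dF^\pm(s/\delta^3)$. Here $F^+\ne F^-$ are fixed, continuous and strictly increasing.

The two quantile functions thus differ by at least $c\delta^3$ on a set of measure $c\delta^d$. Since $x\mapsto|x|$ is $1$-Lipschitz,

$$
W_p(P^+,P^-)\ge c\,\delta^{3+d/p}.
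$$

Choose $\delta^d=c'/n$ with $c'$ small. The two laws of the whole sample are then within total variation distance $1/2$. Under one of them, any estimator errs by at least $W_p(P^+,P^-)/2$ with probability at least $1/4$. This gives $\mathcal R_{n,p}\ge c\,n^{-3/d-1/p}$. ∎
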